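\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp restricted isometry conditions for reconstruction with prior support information and $\ell_p$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which restricted isometry properties RIP$_{p,q}$ guarantee stable and robust reconstruction by weighted $\ell_1$ minimization with an $\ell_p$ constraint ($\omega$-BPDQ$_p$). For arbitrary positive weights, we compute the critical order of the property up to an additive error of one, both for $p=q=2$ and for $p=\infty$ with any $1<q<\infty$. The condition for $p=\infty$ is sufficient for every $p$, with error constants independent of $p$. We also prove that for $q=2$ and large orders, every finite $p>2$ has the same threshold as $p=2$. For example, with weights in $[\theta,1]$ and large sparsity $s$, the sharp condition is $\delta_{2s}<\theta/\sqrt{1+\theta^2}$ for each $2\le p<\infty$, and $\delta_{2s}<(\sqrt{1+2\theta^2}-1)/2$ for $p=\infty$. The previous analysis of the model needed a constant of order $\theta^4/p$ and excluded $p=\infty$.
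\end{abstract}

\section{Introduction}

Compressive sensing seeks a nearly sparse signal $x\in\R^N$ from measurements $y=\Phi x+n$, where $\Phi\in\R^{m\times N}$ has a nontrivial null space and $n$ is noise.

An estimate $\widetilde T$ of the support of $x$ is often known in advance. It can be used through a weighted norm $\|x\|_{\omega,1}=\sum_i\omega_i|x_i|$, the usual choice being
\begin{equation}\label{w}
\omega_i=\theta\ \text{ for } i\in\widetilde T,\qquad \omega_i=1\ \text{ for } i\notin\widetilde T,
\end{equation}
with $0<\theta\le1$ \cite{FMSY}. Finer prior information leads to more general weights \cite{NSW}.

When the noise comes from a uniform quantizer, it is better described by an $\ell_p$ norm with large $p$ than by the $\ell_2$ norm. This led Jacques, Hammond and Fadili \cite{JHF} to the decoder BPDQ$_p$. Liu and Liang \cite{LL} combined the two ideas in the $\omega$-BPDQ$_p$ model
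\begin{equation}\label{model}
\min_{x'\in\R^N}\|x'\|_{\omega,1}\quad\text{subject to}\quad\|\Phi x'-y\|_p\le\epsilon .
\end{equation}
Their main result \cite[Theorem II.2]{LL} concerns $p,q\in[2,\infty)$. From RIP$_{p,q}$ (Definition \ref{rip}) it derives the bound
\begin{equation}\label{old}
\|\hat x-x\|_q\le A\,\epsilon/\mu+B\,s^{1/q-1}\sigma_s(x)_{\omega,1}
\end{equation}
for a solution $\hat x$ of \eqref{model}. Its proof needs a condition that is left implicit in the statement, namely $C_{p,q}<\theta^2(1-\delta_{2s})^{2/q}$, where $C_{p,q}$ is an orthogonality constant adapted from \cite{JHF}. For $q=2$, and with a common RIP constant $\delta$ at all the orders used, this forces
\begin{equation}\label{oldcond}
2\delta(2\delta+p-2)<\theta^4 .
\end{equation}
The guarantee therefore deteriorates for the large values of $p$ that motivate the model, and it is lost at $p=\infty$ \cite[Remark II.4]{LL}.

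Sharp conditions are known for $p=q=2$ without weights. Cai and Zhang \cite{CZ} obtained $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$, which at $t=2$ matches the examples of Davies and Gribonval \cite{DG}. Zhang and Li \cite{ZL} obtained $\delta_{ts}<t/(4-t)$ for $t<4/3$. Weighted versions appear in \cite{CLW,GCN}; to our knowledge they have been proved sharp only in special cases. For other measurement norms, the triangle inequality argument used for the $\ell_1$ norm in \cite{ROP} gives the unweighted condition $\delta_{2s}<1/3$ when $q=2$. For Gaussian and related random matrices, RIP$_{p,q}$ can be bypassed \cite{DLR}. Our subject is the deterministic implication, which applies to every matrix.

In Section \ref{sec:main} we attach two numbers $K$ and $K_\infty$ to the weights, the support and the RIP constant. An order larger than $K_\infty+1$ guarantees reconstruction for every $p\in[1,\infty]$. For $q=2$, an order larger than $K+1$ suffices when $p=2$, and also for each finite $p>2$ once the order is large (Theorem \ref{main}). Neither number can be lowered by more than an additive constant (Theorem \ref{sharp}). We also remove the dependence on $p$ from the passage to the weighted robust null space property (Theorem \ref{rnsp}). For $q\neq2$ and finite $p$, we prove sufficiency only.

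In Section \ref{sec:num} we evaluate the thresholds. In particular, $\delta_{2s}<1/\sqrt2$ is the sharp large-$s$ condition for unweighted BPDQ$_p$ for every $2\le p<\infty$, while at $p=\infty$ the threshold drops to $(\sqrt3-1)/2$.

We use the following notation. A vector is $k$-sparse if the size $\|x\|_0$ of its support is at most $k$. For $S\subset[N]=\{1,\dots,N\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on $S^c$. We put $\sigma_s(x)_{\omega,1}=\min_{|S|\le s}\|x_{S^c}\|_{\omega,1}$ and $t_+=\max\{t,0\}$. Throughout, $1<q<\infty$ and $q'=q/(q-1)$.

\section{$\omega$-BPDQ$_p$ and Its Sharp Reconstruction Guarantee}\label{sec:main}

We first prove the guarantee under RIP$_{p,q}$. We then construct matrices showing that it is sharp, and finally turn to the null space property.

\subsection{RIP$_{p,q}$}

\begin{definition}[RIP$_{p,q}$, see \cite{JHF}]\label{rip}
The matrix $\Phi$ satisfies RIP$_{p,q}$ of order $k\ge1$ with constant $\delta_k\in(0,1)$ if, for some $\mu>0$ and all $k$-sparse $x$,
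\[
\mu(1-\delta_k)^{1/q}\|x\|_q\le\|\Phi x\|_p\le\mu(1+\delta_k)^{1/q}\|x\|_q .
\]
\end{definition}

Fix weights $\omega\in(0,\infty)^N$, a set $S\subset[N]$ of size $s\ge1$, and $\delta\in(0,1)$. For a continuous concave function $f$ on $[0,\infty)$ that tends to $-\infty$, define
\[
\mathcal C=\{v\in\R^N:\|v_{S^c}\|_{\omega,1}\le\|v_S\|_{\omega,1}\},
\qquad
\mathcal K(f)=\max_{v\in\mathcal C}\sum_{i=1}^N f(|v_i|).
\]
The first critical order, used for $q=2$, is
\begin{equation}\label{K}
K=\mathcal K(g),\qquad g(u)=\min\{2u,\,1-\kappa u^2\},\qquad \kappa=\frac{1-\delta^2}{\delta^2}.
\end{equation}
The two branches of $g$ meet at $z=\delta/(1+\delta)$.

For the second, put $R=\big(\frac{1+\delta}{1-\delta}\big)^{1/(q-1)}$ and introduce the increasing convex functions
\[
\varphi(u)=\begin{cases}qu,&0\le u\le1,\\ u^q+q-1,&u\ge1,\end{cases}
\qquad
G(u)=\max\Big\{\frac{u^q}{R^{q-1}},\ \frac{u^q}{(R-1)^{q-1}}-(q-1)\Big\}.
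\]
For $\ell>0$ let $\eta_\ell=\varphi(\ell)+G(\ell)$, and define
\begin{equation}\label{Kinf}
K_\infty=\sup_{\ell>0}\mathcal K(g_\ell),\qquad
g_\ell(u)=\frac{\min\{u\varphi(\ell)/\ell,\ \eta_\ell-G(u)\}}{\eta_\ell+q-1}.
\end{equation}
The two branches of $g_\ell$ meet at $\ell$. Both critical orders are evaluated in Section \ref{sec:num}.

\begin{theorem}\label{main}
Let $\Phi$ satisfy RIP$_{p,q}$ of order $k$ with constant $\delta_k<\delta$. Assume one of the following:
\begin{itemize}
\item[(a)] $p=q=2$ and $k>K+1$;
\item[(b)] $q=2<p<\infty$, $k>K+1$ and $\delta-\delta_k\ge74\,p\,k^{1/r-1/2}$, where $r=\min\{p,3\}$;
\item[(c)] $1\le p\le\infty$ and $k>K_\infty+1$.
\end{itemize}
Then for every $x$ with $\|\Phi x-y\|_p\le\epsilon$, every solution $\hat x$ of \eqref{model} satisfies
\begin{equation}\label{bound}
\|\hat x-x\|_q\le\frac{8q}{\delta-\delta_k}\left(\frac{\epsilon}{\mu}
+2\Big\lceil\frac sk\Big\rceil^{1/q'}\frac{\|x_{S^c}\|_{\omega,1}}{\|\omega_S\|_{q'}}\right).
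\end{equation}
\end{theorem}

Since $r>2$, the last condition in (b) holds for all large $k$ when $p$ and $\delta-\delta_k$ are fixed.

The proof shows that every nonzero null vector, suitably scaled, has $\sum_i g(|v_i|)\ge k-1$, or the same with some $g_\ell$. We need two preliminary lemmas. The first is a form of the sparse representation of a polytope from \cite{CZ,XX}.

\begin{lemma}\label{sample}
Let $w\in\R^N$ and let $j$ be an integer with $\sum_i\min\{|w_i|,1\}\le j$. There is a random $j$-sparse vector $U$, supported in the support of $w$, such that
\[
\E U=w,\qquad \E\|U\|_q^q=\sum_i|w_i|\max\{|w_i|,1\}^{q-1}.
\]
\end{lemma}

\begin{proof}
Put $\pi_i=\min\{|w_i|,1\}$. The vertices of $\{\pi\in[0,1]^N:\sum_i\pi_i\le j\}$ are indicators of sets of size at most $j$. Hence there is a random set $I$ with $|I|\le j$ and $\mathbb P(i\in I)=\pi_i$. Take $U_i=w_i/\pi_i$ on $I$ and $U_i=0$ elsewhere.
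\end{proof}

The second lemma says that the $\ell_p$ norm barely distinguishes a sum of many small centered terms from its negative. It is proved by Lindeberg's replacement method \cite{Lin}.

\begin{lemma}\label{flip}
Let $2<p<\infty$ and $r=\min\{p,3\}$. For finitely many vectors $a,b_i\in\R^m$ and independent, bounded, centered random variables $\zeta_i$,
\[
\Big|\E\Big\|a+\sum_i\zeta_ib_i\Big\|_p^r-\E\Big\|a-\sum_i\zeta_ib_i\Big\|_p^r\Big|
\le18p^2\sum_i\E|\zeta_i|^r\,\|b_i\|_p^r .
\]
\end{lemma}

\begin{proof}
For arbitrary $a,b\in\R^m$ let $\Psi(t)=\|a+tb\|_p^r$. We claim that
\begin{equation}\label{holder}
|\Psi''(t)-\Psi''(0)|\le18p^2|t|^{r-2}\|b\|_p^r .
\end{equation}
For $p\le3$ this follows coordinatewise from $\big||u|^{p-2}-|u'|^{p-2}\big|\le|u-u'|^{p-2}$.

For $p>3$ write $\Psi=f^\alpha$, where $f(t)=\|a+tb\|_p^p$ and $\alpha=3/p$. If $f(t_0)=0$ for some $t_0$, then $\Psi(t)=|t-t_0|^3\|b\|_p^3$ and the claim is clear. Otherwise
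\[
\Psi'''=\alpha f^{\alpha-1}f'''+3\alpha(\alpha-1)f^{\alpha-2}f'f''+\alpha(\alpha-1)(\alpha-2)f^{\alpha-3}(f')^3 .
\]
H\"older's inequality gives $|f^{(j)}|\le p^jf^{1-j/p}\|b\|_p^j$ for $j\le3$. Thus $|\Psi'''|\le6\alpha p^3\|b\|_p^3$, which proves \eqref{holder}.

By Taylor's formula and \eqref{holder},
\[
|\Psi(t)-\Psi(-t)-2t\Psi'(0)|\le18p^2|t|^r\|b\|_p^r .
\]
Now change the signs of the terms $\zeta_ib_i$ one at a time. At each step, condition on the other variables and apply this inequality with $t=\zeta_i$. The linear term has mean zero.
\end{proof}

The next lemma uses the two test vectors of Cai and Zhang \cite{CZ}. Here the set on which they are deterministic is selected by the level $z$, and for $p>2$ their Hilbert space identity is replaced by Lemma \ref{flip}.

\begin{lemma}\label{null2}
Let $\Phi$ satisfy RIP$_{p,2}$ of order $k$ with constant $\delta'\le\delta$. Suppose that $p=2$, or that $2<p<\infty$ and $\delta-\delta'\ge37pk^{1/r-1/2}$ with $r=\min\{p,3\}$. Then every nonzero vector in $\ker\Phi$ has a positive multiple $v$ with $\sum_ig(|v_i|)\ge k-1$.
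\end{lemma}

\begin{proof}
We may take $\mu=1$. A nonzero null vector $v$ has $\|v\|_0>k$. Multiply it by a factor that increases from $0$ to $\infty$. Move indices into an initially empty set $J$, one at a time, at the moment when $|v_i|$ reaches $z$. Put $T=\|v_{J^c}\|_1$. The quantity $|J|+T$ increases from $0$ to $\|v\|_0$, continuously apart from jumps of size $1-z$. We can therefore stop with
\[
|v_i|\ge z\ \text{ on } J,\qquad |v_i|\le z\ \text{ on } J^c,\qquad k-1\le|J|+T\le k .
\]
With $X=\|v_J\|_2^2$ we have $\sum_ig(|v_i|)=|J|-\kappa X+2T$. So it suffices to prove $\kappa X\le T$.

Put $P_\pm=(1\pm1/\delta)^2X+T$. Since $(1-\delta)P_+-(1+\delta)P_-=2\delta(\kappa X-T)$, our goal is
\begin{equation}\label{goal}
(1-\delta)P_+\le(1+\delta)P_- .
\end{equation}
Let $U$ be a random vector supported in $J^c$ with $\E U=v_{J^c}$ and $\E\|U\|_2^2=T$. Define
\[
a_\pm=(1\pm1/\delta)v_J+U,\qquad W=\Phi(U-\E U).
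\]
Then $\E\|a_\pm\|_2^2=P_\pm$, and $\Phi v=0$ gives
\begin{equation}\label{pm}
\|\Phi a_\pm\|_p=\|\delta^{-1}\Phi v_J\pm W\|_p .
\end{equation}

Suppose first that $p=2$. Take $U$ from Lemma \ref{sample} with $j=k-|J|$, so that $a_\pm$ are $k$-sparse. As $\E W=0$, \eqref{pm} gives $\E\|\Phi a_+\|_2^2=\E\|\Phi a_-\|_2^2$. The RIP now yields \eqref{goal}.

Next let $p>2$. The hypothesis forces $k\ge2$. For $i\in J^c$ take $U_i=\xi_i\operatorname{sign}(v_i)$, where the $\xi_i\in\{0,1\}$ are independent with means $|v_i|$. The columns of $\Phi$ have $\ell_p$ norm at most $\sqrt2$, and $\E\big|\xi_i-|v_i|\big|^r\le|v_i|$. Lemma \ref{flip} and \eqref{pm} give
\begin{equation}\label{near}
\big(\E\|\Phi a_+\|_p^r\big)^{1/r}\le\big(\E\|\Phi a_-\|_p^r\big)^{1/r}+(51p^2k)^{1/r}.
\end{equation}

The vectors $a_\pm$ may have slightly more than $k$ nonzero entries. Put $Z=\sum_i\xi_i-T$, so that $\E Z^2\le k$ and $\E Z^4\le3k^2+k\le4k^2$. Let $w$ consist of $(|J|+\sum_i\xi_i-k)_+$ of the nonzero entries of $U$. Then $\|w\|_0\le Z_+$, the vectors $a_\pm-w$ are $k$-sparse, and
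\[
\big|\|a_\pm-w\|_2^2-P_\pm\big|=\big|Z-\|w\|_0\big|\le|Z| .
\]
Splitting $w$ into blocks of size $k$ and one remainder gives $\|\Phi w\|_p\le\sqrt2\,(|Z|/\sqrt k+\sqrt{|Z|})$. With $Y=\sqrt2\,(|Z|/\sqrt k+2\sqrt{|Z|})$, it follows that
\[
\|\Phi a_+\|_p\ge\sqrt{(1-\delta')P_+}-Y,\qquad
\|\Phi a_-\|_p\le\sqrt{(1+\delta')P_-}+Y .
\]
The moment bounds for $Z$ give $(\E Y^r)^{1/r}\le2+2\sqrt2\,k^{1/4}\le5k^{1/4}$. By \eqref{near} and Minkowski's inequality,
\begin{equation}\label{gap}
\sqrt{(1-\delta')P_+}-\sqrt{(1+\delta')P_-}\le10k^{1/4}+(51p^2k)^{1/r}\le13pk^{1/r}.
\end{equation}
Since $(1+1/\delta)z=1$, we have $P_+\ge|J|+T\ge k/2$. If \eqref{goal} failed, the left side of \eqref{gap} would be at least
\[
\big(\sqrt{1-\delta'}-\sqrt{1-\delta}\big)\sqrt{P_+}\ge\frac{\delta-\delta'}{2}\sqrt{\frac k2}\ge\frac{37}{2\sqrt2}\,pk^{1/r}>13pk^{1/r},
\]
a contradiction.
\end{proof}

The last lemma uses no property of the measurement norm except convexity.

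\begin{lemma}\label{nullinf}
Let $1\le p\le\infty$, and let $\Phi$ satisfy RIP$_{p,q}$ of order $k$ with constant $\delta$. Then every nonzero vector in $\ker\Phi$ has a positive multiple $v$ with $\sum_ig_\ell(|v_i|)\ge k-1$ for some $\ell>0$.
\end{lemma}

\begin{proof}
Again $\|v\|_0>k$. Let $J$ index $k$ entries of $v$ of largest absolute value. Let $u_0>0$ be the point where the two branches of $G$ meet; the second is the larger one for $u>u_0$. Scale $v$ as in the previous proof, moving indices of $J$ into a set $I$ when $|v_i|$ reaches $u_0$. The quantity
\[
\nu=|I|+\sum_{i\notin J}\min\{|v_i|,1\}
\]
increases from $0$ to $\|v\|_0$, continuously apart from jumps of size one. We stop with $k-1\le\nu\le k$. Then $|v_i|\ge u_0$ on $I$ and $|v_i|\le u_0$ on $J\setminus I$.

Apply Lemma \ref{sample} to $v_{J^c}$ with $j=k-|I|$, and put $e=v_I/(R-1)$. The vectors $v_J+e$ and $U-e$ are $k$-sparse, and $\Phi(v_J+e)=-\E\,\Phi(U-e)$. By Jensen's inequality and the RIP,
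\[
R^q\|e\|_q^q+\|v_{J\setminus I}\|_q^q=\|v_J+e\|_q^q\le R^{q-1}\big(\|e\|_q^q+\E\|U\|_q^q\big).
\]
Equivalently,
\[
\frac{\|v_I\|_q^q}{(R-1)^{q-1}}+\frac{\|v_{J\setminus I}\|_q^q}{R^{q-1}}\le\sum_{i\notin J}|v_i|\max\{|v_i|,1\}^{q-1}.
\]
Since $\varphi(u)=u\max\{u,1\}^{q-1}+(q-1)\min\{u,1\}$, this reads
\[
\sum_{i\notin J}\varphi(|v_i|)-\sum_{i\in J}G(|v_i|)\ge(q-1)\nu .
\]
Take $\ell=\min_{i\in J}|v_i|$. Convexity gives $\varphi(u)\le u\varphi(\ell)/\ell$ on $[0,\ell]$. Hence
\[
(\eta_\ell+q-1)\sum_ig_\ell(|v_i|)\ge k\eta_\ell+(q-1)\nu\ge(k-1)(\eta_\ell+q-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta'=(\delta+\delta_k)/2$ and $c=(\delta-\delta_k)/(4q)$. The derivative of $t^{1/q}$ on $(0,2]$ is at least $1/(2q)$, so
\begin{equation}\label{room}
(1+\delta_k)^{1/q}+c\le(1+\delta')^{1/q},\qquad(1-\delta_k)^{1/q}-c\ge(1-\delta')^{1/q}.
\end{equation}
We first show that
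\begin{equation}\label{cone}
\|\Phi v\|_p\ge c\mu\|v\|_q\qquad\text{for all }v\in\mathcal C .
\end{equation}
Suppose that $v\in\mathcal C$ violates \eqref{cone}. Choose $a\in\R^N$ with $\langle a,v\rangle=1$ and $\|a\|_{q'}=1/\|v\|_q$, and let $\Phi'=\Phi-(\Phi v)a^T$. Then $\Phi'v=0$, and $\|(\Phi-\Phi')u\|_p\le c\mu\|u\|_q$ for all $u$. By \eqref{room}, $\Phi'$ satisfies RIP$_{p,q}$ of order $k$ with constant $\delta'$. As $\mathcal C$ is a cone, Lemma \ref{null2} gives $K\ge k-1$ in cases (a) and (b). Lemma \ref{nullinf} gives $K_\infty\ge k-1$ in case (c). Each contradicts the hypothesis, so \eqref{cone} holds.

Now let $v=\hat x-x$ and $d=2\|x_{S^c}\|_{\omega,1}$. Feasibility and minimality give
\[
\|\Phi v\|_p\le2\epsilon,\qquad\|v_{S^c}\|_{\omega,1}\le\|v_S\|_{\omega,1}+d .
\]
Choose $w$ supported on $S$, with $w_iv_i\ge0$ and $|w_i|=d\,\omega_i^{q'-1}/\|\omega_S\|_{q'}^{q'}$ for $i\in S$. Then $\|w\|_{\omega,1}=d$, so $v+w\in\mathcal C$. Also $\|w\|_q=d/\|\omega_S\|_{q'}$. Splitting $S$ into $\lceil s/k\rceil$ blocks of size at most $k$ gives
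\[
\|\Phi w\|_p\le\mu(1+\delta_k)^{1/q}\lceil s/k\rceil^{1/q'}\|w\|_q .
\]
By \eqref{cone} and the first inequality in \eqref{room},
\[
\|v\|_q\le\frac{2\epsilon+\|\Phi w\|_p}{c\mu}+\|w\|_q
\le\frac2c\Big(\frac\epsilon\mu+\lceil s/k\rceil^{1/q'}\|w\|_q\Big).
\]
This is \eqref{bound}.
\end{proof}

\subsection{Sharpness}

The converse holds for the same dimension, weights and support.

\begin{theorem}\label{sharp}
Let $k\ge1$ be an integer, and assume one of the following:
\begin{itemize}
\item[(a)] $q=2$, $1\le p\le\infty$ and $k<K-1$;
\item[(b)] $p=\infty$ and $k<K_\infty-1$.
\end{itemize}
Then there are a matrix $\Phi$ of rank $N-1$, satisfying RIP$_{p,q}$ of order $k$ with a constant $\delta_k<\delta$, and a vector $x$ supported in $S$, such that \eqref{model} with $y=\Phi x$ and $\epsilon=0$ has a solution different from $x$.
\end{theorem}

Part (a) uses a projection of corank one, as do the examples in \cite{DG,CZ}. Part (b) uses the $\ell_q$ version of the $k$-support norm of \cite{AFS}. As in Theorem \ref{main}, the number of rows is unrestricted.

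\begin{proof}
In case (a) let $f=g$ and $\ell=z$. In case (b) let $f=g_\ell$, with $\ell$ chosen so that $k<\mathcal K(g_\ell)-1$. In both cases $f$ is linear on $[0,\ell]$ and $f<1$.

Take a nonnegative maximizer in the definition of $\mathcal K(f)$ and freeze its coordinates that exceed $\ell$. The other coordinates maximize a linear function over the intersection of a cube with a half-space. Passing to a vertex, we obtain a nonnegative maximizer $h\in\mathcal C$ with at most one coordinate in $(0,\ell)$. Thus
\begin{equation}\label{large}
\sum_{i:\,h_i\ge\ell}f(h_i)>k,
\end{equation}
and in particular $h\ne0$. It suffices to find $\Phi$ with the required RIP and $\ker\Phi=\R h$. Indeed, $x=h_S$ and $-h_{S^c}$ are then distinct vectors with equal measurements, and the weighted norm of the second is no larger.

(a) By \eqref{large} and $1-\kappa z^2=2z$, every set $I$ with $|I|\le k$ satisfies
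\[
\|h_I\|_2^2\le kz^2+\sum_{h_i\ge z}(h_i^2-z^2)<(1-\kappa z^2)\sum_{h_i\ge z}h_i^2\le2z\|h\|_2^2 .
\]
Let $P$ be the orthogonal projection onto $h^\perp$. By the Cauchy--Schwarz inequality, there is a number $b>1-2z=(1-\delta)/(1+\delta)$ such that
\[
b\|u\|_2^2\le\|Pu\|_2^2\le\|u\|_2^2\qquad\text{for all $k$-sparse }u.
\]
By Dvoretzky's theorem \cite{MS}, the Euclidean space $h^\perp$ embeds linearly into some $\ell_p^m$ with distortion as close to one as we wish. Compose $P$ with such an embedding.

(b) Write $\eta=\eta_\ell$. By \eqref{large},
\begin{equation}\label{large2}
\sum_i\min\{\varphi(h_i),\,\eta-G(h_i)\}>k(\eta+q-1),
\end{equation}
because the terms with $h_i<\ell$ are nonnegative. Keep $\eta$ fixed and decrease $R$ slightly, changing $G$ accordingly, so that \eqref{large2} remains true. From now on $1<R^{q-1}<(1+\delta)/(1-\delta)$.

For $t,e\ge0$ we have
\begin{equation}\label{scalar}
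(t+e)^q/R^{q-1}-\varphi(e)\le G(t).
\end{equation}
For $e=0$ this is clear. For $e\ge1$ it follows from H\"older's inequality in the form $(t+e)^q/R^{q-1}\le t^q/(R-1)^{q-1}+e^q$. For $0<e<1$ it follows from these two cases, since the left side is convex on $[0,1]$.

Let $\|\cdot\|_{(k)}$ be the norm whose unit ball is the convex hull of the $k$-sparse vectors in the unit ball of $\ell_q^N$. It dominates $\|\cdot\|_q$, with equality on $k$-sparse vectors. For all $w\in\R^N$,
\[
\sum_i\varphi(|w_i|)\le\|w\|_{(k)}^q+k(q-1).
\]
For $k$-sparse $w$ this follows from $\varphi(t)\le t^q+q-1$. It extends to all $w$ by convexity of the left side. Hence \eqref{scalar} and \eqref{large2} give, for every $k$-sparse $u$,
\begin{align*}
\|h-u\|_{(k)}^q-\frac{\|u\|_q^q}{R^{q-1}}
&\ge\sum_{u_i=0}\varphi(h_i)-\sum_{u_i\ne0}G(h_i)-k(q-1)\\
&\ge\sum_i\min\{\varphi(h_i),\,\eta-G(h_i)\}-k(\eta+q-1)>0 .
\end{align*}
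By homogeneity, the seminorm $[u]=\min_{t\in\R}\|u-th\|_{(k)}$ satisfies
\[
R^{-1/q'}\|u\|_q\le[u]\le\|u\|_q\qquad\text{for all $k$-sparse }u.
\]
It defines a norm on $\R^N/\R h$. Take as the rows of $\Phi$ a sufficiently fine finite net of the dual unit sphere. Then $\ker\Phi=\R h$, and $\|\Phi u\|_\infty$ agrees with $[u]$ up to a factor as close to one as we wish.
\end{proof}

\begin{remark}
For fixed $k$, the matrix in (b) is also a counterexample for all sufficiently large finite $p$, since $\|u\|_\infty\le\|u\|_p\le m^{1/p}\|u\|_\infty$ on $\R^m$. Section \ref{sec:num} shows that $K_\infty-K$ can be proportional to $s$. Some condition linking $k$ to $p$ is therefore necessary in Theorem \ref{main}(b). We have not optimized it.
\end{remark}

\subsection{$\omega$-RNSP$_{p,q}$}

\begin{definition}[$\omega$-RNSP$_{p,q}$, see \cite{LL}]
The matrix $\Phi$ satisfies $\omega$-RNSP$_{p,q}$ of order $s$, with constants $\rho\in(0,1)$ and $\gamma>0$, if
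\[
\|v_S\|_q\le\rho\,s^{-1/q'}\|v_{S^c}\|_{\omega,1}+\gamma\|\Phi v\|_p
\]
for all $v\in\R^N$ and all $S$ with $|S|\le s$.
\end{definition}

The test vectors of Lemma \ref{nullinf} also give a version of \cite[Theorem II.10]{LL} whose hypothesis does not involve $p$. It holds for every $s\ge1$.

\begin{theorem}\label{rnsp}
Let $\omega\in[\theta,1]^N$ and $1\le p\le\infty$. Let $\Phi$ satisfy RIP$_{p,q}$ of order $k>s$ with constant $\delta$. If
\[
\rho:=\frac1\theta\Big(\frac{(R-1)s}{k-s}\Big)^{1/q'}<1,
\]
then $\Phi$ satisfies $\omega$-RNSP$_{p,q}$ of order $s$ with constants $\rho$ and $\gamma=q/(\mu(1-\delta)^{1/q})$. For $q=2$ and $k=2s$, the condition is $\delta<\theta^2/(2+\theta^2)$.
\end{theorem}

\begin{proof}
If $v_{S^c}=0$, the lower RIP bound suffices. Otherwise scale $v$ so that $\|v_{S^c}\|_1=k-s$. Let $J=S\cup\{i:|v_i|>1\}$, so that $|J|\le k$. Lemma \ref{sample} gives a random $(k-s)$-sparse vector $U$ supported in $J^c$, with $\E U=v_{J^c}$ and $\E\|U\|_q^q\le k-s$.

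Put $e=v_S/(R-1)$ and $t=\|e\|_q$. Then $v=(v_J+e)+\E(U-e)$, the vectors $v_J+e$ and $U-e$ are $k$-sparse, and $\|v_J+e\|_q\ge Rt$. The RIP gives
\[
Rt-R^{1/q'}(t^q+k-s)^{1/q}\le\frac{\gamma}{q}\|\Phi v\|_p .
\]
As a function of $t$, the left side vanishes at $t_0=((k-s)/(R-1))^{1/q}$. Its derivative is at least $R-R^{1/q'}\ge(R-1)/q$. Therefore
\[
\|v_S\|_q=(R-1)t\le(R-1)t_0+\gamma\|\Phi v\|_p
=\Big(\frac{R-1}{k-s}\Big)^{1/q'}\|v_{S^c}\|_1+\gamma\|\Phi v\|_p .
\]
Finally, $\|v_{S^c}\|_1\le\|v_{S^c}\|_{\omega,1}/\theta$.
\end{proof}

\section{Numerical Values of the Thresholds}\label{sec:num}

Throughout this section $q=2$, so $R=(1+\delta)/(1-\delta)$. We reduce the critical orders to scalar formulas and then apply them to the weights \eqref{w}.

\subsection{Formulas for the Critical Orders}

Maximizing piecewise quadratic functions gives
\[
\psi(t):=\max_{u\ge0}\big(g(u)+2tu\big)=
\begin{cases}
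\dfrac{2\delta}{1+\delta}(1+t)_+,& t\le\dfrac{1-\delta}{\delta},\\[2mm]
1+\dfrac{\delta^2t^2}{1-\delta^2},& t\ge\dfrac{1-\delta}{\delta}.
\end{cases}
\]
Similarly, for $t\ge0$ and $u_0=\sqrt{R(R-1)}$,
\[
\Gamma(t):=\max_{u\ge0}\big(2tu-G(u)\big)=
\begin{cases}
Rt^2,& t\le u_0/R,\\
2u_0t-R+1,& u_0/R\le t\le R/u_0,\\
1+(R-1)t^2,& t\ge R/u_0.
\end{cases}
\]
Both functions are convex and nondecreasing in $t$. For $t>0$ they are strictly increasing in $\delta$.

\begin{proposition}\label{formula}
We have
\begin{equation}\label{dual}
K=\min_{\lambda\ge0}\Big(\sum_{i\in S}\psi(\lambda\omega_i)+\sum_{i\notin S}\psi(-\lambda\omega_i)\Big).
\end{equation}
For $\lambda>0$, put $H=\sum_{i\in S}\Gamma(\lambda\omega_i)$ and $s'=s+\sum_{i\notin S}(1-\lambda\omega_i)_+$. Then
\begin{equation}\label{dualinf}
K_\infty\le\max\{H,\,4s'/3\}.
\end{equation}
Moreover, for fixed $\omega_S$, $\lambda$ and $\delta$, we have $K_\infty\ge H-1$ whenever sufficiently many indices outside $S$ have weight at most $1/\lambda$.
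\end{proposition}

\begin{proof}
On nonnegative vectors, $\mathcal K(f)$ is a concave maximization with one linear constraint, which the indicator of $S$ satisfies strictly. Lagrange duality, with multiplier $2\lambda$, gives \eqref{dual}.

For \eqref{dualinf}, put $\beta=\varphi(\ell)/(2\ell)\ge1$. Apply weak duality to $(\eta_\ell+1)g_\ell$ with multiplier $2\beta\lambda$. This gives
\[
(\eta_\ell+1)\mathcal K(g_\ell)\le\sum_{i\in S}\big(\eta_\ell+\Gamma(\beta\lambda\omega_i)\big)
+\varphi(\ell)\sum_{i\notin S}(1-\lambda\omega_i)_+ .
\]
From $G(\beta u)\ge\beta^2G(u)$ we get $\Gamma(\beta t)\le\beta^2\Gamma(t)$. Also $\beta^2\le1+\eta_\ell/4$, since $\beta=1$ for $\ell\le1$ and $\beta^2=1+(\ell-1/\ell)^2/4$ for $\ell>1$. The right side is thus at most $\eta_\ell(s'+H/4)+H$, and \eqref{dualinf} follows.

For the last assertion, choose $v_i>0$ attaining $\Gamma(\lambda\omega_i)$ for each $i\in S$. Take $\ell\le\min\{1,\min_{i\in S}v_i\}$. Spread the mass $\lambda\|v_S\|_{\omega,1}$ over indices outside $S$ of weight at most $1/\lambda$, using entries of size at most $\ell$. Then $v\in\mathcal C$ and
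\[
\sum_ig_\ell(v_i)=\frac{s\eta_\ell+H}{\eta_\ell+1},
\]
which tends to $H$ as $\ell\to0$.
\end{proof}

We can now state the sharp form of \eqref{old} for $q=2$.

\begin{corollary}\label{cor}
Let $0<\theta\le1$, $2\le p\le\infty$ and $0<\delta_0<1$. Put
\[
\delta^*=\frac{\theta}{\sqrt{1+\theta^2}}\quad\text{if }p<\infty,\qquad
\delta^*=\frac{\sqrt{1+2\theta^2}-1}{2}\quad\text{if }p=\infty .
\]
There is $s_0=s_0(p,\theta,\delta_0)$ such that the following hold for all $s\ge s_0$.
\begin{itemize}
\item[(i)] If $\delta_0<\delta^*$, then \eqref{old} holds for all $\omega\in[\theta,1]^N$ and all matrices with RIP$_{p,2}$ of order $2s\le N$ and constant $\delta_0$. One may take $A=32/(\delta^*-\delta_0)$ and $B=2A/\theta$.
\item[(ii)] If $\delta_0>\delta^*$, then for some $N$, some weights \eqref{w} and some such matrix, noiseless reconstruction fails for an $s$-sparse vector.
\end{itemize}
\end{corollary}

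\begin{proof}
The number $\delta^*$ solves $\psi(1/\theta)=2$ when $p<\infty$, on the quadratic branch. It solves $\Gamma(1/\theta)=2$ when $p=\infty$, on the middle branch, where the equation becomes $2\delta(1+\delta)=\theta^2$.

For (i), let $S$ of size $s$ attain $\sigma_s(x)_{\omega,1}$, and take $\delta=(\delta_0+\delta^*)/2$. Proposition \ref{formula} with $\lambda=1/\theta$ gives
\[
K\le s\psi(1/\theta),\qquad K_\infty\le s\max\{\Gamma(1/\theta),4/3\}.
\]
The relevant bound is less than $2s-1$ for large $s$. Apply Theorem \ref{main}, using $\|\omega_S\|_2\ge\theta\sqrt s$.

For (ii), take $\delta=\delta_0$, $\widetilde T=S^c$ and $N$ large. The convex function in \eqref{dual} is then minimized at $\lambda=1/\theta$, so $K=s\psi(1/\theta)$. Also $K_\infty\ge s\Gamma(1/\theta)-1$. The relevant quantity exceeds $2s+1$ for large $s$, and Theorem \ref{sharp} applies.
\end{proof}

\subsection{Examples}

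Without weights and for large $N$, \eqref{dual} gives $K=s\psi(1)$. This equals $s/(1-\delta^2)$ for $\delta\ge1/2$, and $4\delta s/(1+\delta)$ for $\delta\le1/2$. Solving $K=ts$ yields the thresholds $\sqrt{(t-1)/t}$ of \cite{CZ} and $t/(4-t)$ of \cite{ZL}. By Theorems \ref{main} and \ref{sharp}, these are the sharp large-$s$ thresholds for every $2\le p<\infty$.

The experiments in \cite{LL} use $\theta=1/2$ and an estimate $\widetilde T$ of size $s$, half of which lies in $S$. At this accuracy the condition of \cite{CLW} for $p=2$ is the unweighted one, $\delta_{2s}<1/\sqrt2$. For large $N$ the minimum in \eqref{dual} is at $\lambda=1$, so
\[
K=\tfrac s2\big(\psi(1)+\psi(\tfrac12)+\psi(-\tfrac12)\big).
\]
The equation $K=2s$ becomes $9\delta^2+4\delta-8=0$, that is, $\delta\approx0.746$. A support estimate that is only half correct therefore raises the threshold strictly. For $p=\infty$, the choice $\lambda=1$ gives $s'=5s/4$ and $H=\frac s2(\Gamma(1)+\Gamma(\frac12))$, and $H=2s$ at $\delta=25/47$.

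The sharp thresholds for $\delta_{2s}$ as $s\to\infty$, with $N$ unrestricted, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & each $2\le p<\infty$ & $p=\infty$\\\hline
No weights & $1/\sqrt2\approx0.707$ & $(\sqrt3-1)/2\approx0.366$\\
$\theta=1/2$, arbitrary $\widetilde T$ and $S$ & $1/\sqrt5\approx0.447$ & $(\sqrt{3/2}-1)/2\approx0.112$\\
$\theta=1/2$, $|\widetilde T|=s$, $|\widetilde T\cap S|=s/2$ & $(2\sqrt{19}-2)/9\approx0.746$ & $25/47\approx0.532$
\end{tabular}
\end{center}

The gain is also present at small sizes. The experiments in \cite{LL} have $s=16$ and include $p=10$, where \eqref{oldcond} requires $\delta<1/256$. Theorem \ref{rnsp} allows $\delta_{32}<1/9$ for every support and every $p$. For the half-correct estimate, \eqref{dualinf} gives $K_\infty<31$ at $\delta=0.52$. By Theorem \ref{main}(c), $\delta_{32}<0.52$ then suffices for every $p\in[1,\infty]$.

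\end{document}
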